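\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mo}[1]{[\![#1]\!]}
\newcommand{\bmo}[1]{\|#1\|_{\mathrm{BMO}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Mean-Field Price Formation with Relative Performance Concerns:\\
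Continuous-Time Limit and Finite-Time Explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which networks of relative performance concerns are compatible with market clearing in continuous time. We use Fujii's binomial mean-field model with exponential utility and several populations. The factors are random walks, and the liabilities and order flow are Markovian, bounded and smooth with bounded derivatives. Under a generic non-degeneracy condition, every $N$-step tree has a unique equilibrium. Its behavior as $N\to\infty$ depends on the signs of the Katz--Bonacich centralities of the populations. If they have one sign, then for data of any size there is a unique continuous-time equilibrium in the BMO class, and the Sharpe ratios and positions on the trees converge to it at rate $1/N$. If both signs occur, there are risk aversions and liabilities in the same smooth class for which the Sharpe ratio explodes at an interior time. For these data no continuous-time equilibrium exists in the BMO class, and the largest Sharpe ratio on the tree tends to infinity.
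\end{abstract}

\section{Introduction}
This paper concerns the price of a stock traded by several large populations of agents who compare their wealth with one another. Fujii~\cite{F}, building on \cite{F0}, solved this problem on a binomial tree. Let $\Theta$ be the matrix of average concerns between the populations. With exogenous prices, the game is singular when $I-\Theta$ is not invertible. Fujii showed that market clearing generically removes this singularity when the kernel is one-dimensional, and he obtained a unique equilibrium for almost every $\Theta$. He used trees because the continuous-time problem leads to a mean-field system of quadratic backward stochastic differential equations (BSDEs). This leaves a basic question open. Does market clearing make the game well posed, or does the conclusion depend on keeping the time step fixed?

In continuous time, portfolio games with relative performance concerns were studied by Espinosa \& Touzi~\cite{ET}, by Lacker \& Zariphopoulou~\cite{LZ} and, on graphs, by Tangpi \& Zhou~\cite{TZ}. Frei \& dos Reis~\cite{FdR} showed with a path-dependent example that a Nash equilibrium can fail to exist. Prices are exogenous in these works. Bielagk et al.~\cite{BLdR} found the equilibrium price of a derivative that completes the market. In static economies, the role of Katz--Bonacich centrality~\cite{Bo} is known from Ballester et al.~\cite{BCZ} and Ghiglino \& Goyal~\cite{GG}.

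Market clearing in incomplete markets is difficult even without relative concerns. For finitely many exponential agents, Kardaras et al.~\cite{KXZ} treat endowments close to Pareto optimality, and Xing \& \v Zitkovi\'c~\cite{XZ} treat large Markovian data. In the mean-field setting, Fujii \& Sekine~\cite{FS} require small or specially structured liabilities, and Horst et al.~\cite{HSZ} impose a dimension-free smallness condition. Zhang~\cite{Zh} removes smallness when there is no common noise. Wang~\cite{Wa} solves a two-player game for all bounded payoffs, and there the criterion for existence is the invertibility of an interaction matrix.

We show that in Fujii's model the criterion is a sign condition. Let $w$ be the vector of population sizes, and define the \emph{centrality vector} $\chi$ through the adjugate matrix:
\begin{equation}\label{chi}
\chi^\top:=w^\top\adj(I-\Theta).
\end{equation}
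When $I-\Theta$ is invertible, $\chi$ is a multiple of the Katz--Bonacich vector $(I-\Theta^\top)^{-1}w$. Throughout, the factors are random walks or Brownian motions, the data are Markovian and of class $C_b^\infty$, and Fujii's non-degeneracy condition holds. In continuous time, Sharpe ratios and strategies belong to the BMO class. Our results are the following.
\begin{itemize}
\item For every network, a continuous-time equilibrium exists if and only if the Sharpe ratios on the trees stay bounded. It is then unique, and the trees converge to it at rate $1/N$ (Theorem~\ref{th-limit}).
\item If the entries of $\chi$ have one sign, this is always the case. No smallness is required of the liabilities, the concerns or the horizon (Theorem~\ref{th-global}).
\item If $\chi$ has entries of both signs, there are risk aversions and liabilities for which the Sharpe ratio explodes in finite time and no equilibrium exists (Theorem~\ref{th-blowup}). The sign condition is therefore necessary and sufficient for solvability for all data (Theorem~\ref{th-class}).
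\end{itemize}

The explosion is the main point. Parabolic systems with quadratic gradient terms can form singularities, as in the harmonic map flow~\cite{CDY}. The closest precedent is the complex Burgers equation, whose singularities were identified by Pol\'a\v cik \& \v Sver\'ak~\cite{PS} with the zeros of a complex solution of the heat equation. We borrow their picture of a plane curve that is forced to hit the origin. In our problem the curve obeys a nonlinear equation whose coefficient is singular at the origin, and this could delay the collision forever. We exclude the delay by two identities that involve the area swept by the curve.

Section~\ref{sec-tree} rewrites the tree equilibrium in terms of $\chi$. Section~\ref{sec-ct} treats the continuous-time limit and one-signed networks. Section~\ref{sec-mixed} proves the explosion and the classification. Section~\ref{sec-ex} gives examples, and Section~\ref{sec-end} concludes. A regularity lemma is proved in Appendix~\ref{app}.

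\section{Equilibrium on trees}\label{sec-tree}
\subsection{The setup and notation}
There are $m$ populations with relative sizes $w_p>0$. At time zero, the representative agent of population $p$ knows her initial wealth $X_0^p$, her risk aversion $\gamma^p$ and her vector of concerns $\theta^p\in\R^m$. These may be random. We put
\[
\Theta_{pk}:=\E[\theta^p_k],\qquad \tau_p:=\E[1/\gamma^p],
\]
and call $(\Theta,w)$ the \emph{network}. The state is $\bx=(x,y,z)\in\R\times\R^{d_Y}\times\R^{d_Z}=\R^d$, with $d_Y\ge1$ and $d_Z\ge0$. Here $x$ is the standardized log-price, $y$ is a common non-tradable factor, and $z$ is a private factor. The agent has a liability $F^p(\bx,\gamma^p)$ at the horizon $T$. The external supply of stock per capita is $L(t,x,y)$.

\begin{assumption}\label{A}
{\rm(i):} $X_0^p$ and $\theta^p$ are bounded, and $\gamma^p\in[\underline\gamma,\overline\gamma]\subset(0,\infty)$.\\
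{\rm(ii):} $F^p$ is Borel and smooth in $\bx$. It and each of its $\bx$-derivatives are bounded on $\R^d\times[\underline\gamma,\overline\gamma]$. Moreover, $L\in C_b^\infty([0,T]\times\R^{1+d_Y})$.\\
{\rm(iii):} $\chi\cdot\tau\ne0$.
\end{assumption}

Condition (iii) combines the two non-degeneracy hypotheses of \cite[Theorems 3.2 and 3.3]{F}. If $I-\Theta$ is invertible, it says that the aggregate risk tolerance $w^\top(I-\Theta)^{-1}\tau$ is nonzero. If the kernel is one-dimensional, $\adj(I-\Theta)$ is the product of a right and a left null vector, and (iii) says that these are not orthogonal to $w$ and $\tau$, respectively. For larger kernels, $\chi=0$.

We write
\begin{equation}\label{nu}
G^p:=\gamma F^p,\qquad \ell:=\frac{\det(I-\Theta)}{\chi\cdot\tau}L,\qquad
a_p:=\frac{\chi_p\tau_p}{\chi\cdot\tau},\qquad \nu:=\sum_{p=1}^m|a_p| .
\end{equation}
The network is \emph{one-signed} if no two entries of $\chi$ have opposite signs. Since $\sum_pa_p=1$, this is equivalent to $\nu=1$. A \emph{family} is a collection $f=(f^p(\bx,\gamma))_{p=1}^m$, and $\|f\|$ is the supremum of $|f|$ over all arguments, including $p$ and $\gamma$.

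All amounts are discounted. Fix a volatility $\sigma>0$, take $N>\sigma^2T$, and put $h=T/N$ and $t_n=nh$. Under the risk-neutral measure $\QQ$, the coordinates of $W^p=(B,Y,Z^p)$ are independent symmetric random walks started at $0$, with steps $\pm\sqrt h$. They are independent of the initial data. The pair $(B,Y)$ is common to all agents, and the private data of different agents are independent. The stock follows $S_{n+1}=S_n(1+\sigma(B_{n+1}-B_n))$, so $B_n$ is an affine function of $\log S_n$. The physical measure $\PP$ changes only the probability of an up-move, to
\[
\frac{e^{\sqrt h\lambda_n}}{2\cosh(\sqrt h\lambda_n)},\qquad \lambda_n=\lambda_n(B_n,Y_n).
\]
The one-step Sharpe ratio is $\sinh(\sqrt h\lambda_n)$, and we simply call $\lambda_n$ the Sharpe ratio.

Positions $\phi$ and the supply $L$ are measured as $\sigma$ times a cash amount, so that $X_{n+1}=X_n+\phi_n(B_{n+1}-B_n)$. Let $\bar\phi^k$ and $\mu^k$ be the means of the position and the wealth in population $k$, conditional on the common information. Taking $\lambda$ and $\mu$ as given, the agent maximizes
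\begin{equation}\label{obj}
\E^{\PP}\Bigl[-\exp\Bigl(-\gamma^p\bigl(X_T^p-\theta^p\cdot\mu_T-F^p(W_T^p,\gamma^p)\bigr)\Bigr)\Bigm|X_0^p,\gamma^p,\theta^p\Bigr].
\end{equation}
In a \emph{market-clearing mean-field equilibrium} (MC-MFE), $\mu$ is generated by the optimal strategies and $w\cdot\bar\phi=L$. This is an instance of the model in \cite[Section 3]{F}, with $\gamma^p$ regarded as a constant coordinate of the private factor.

\subsection{Market-clearing mean-field equilibrium}
Both on trees and in continuous time, the optimal position will have the form
\begin{equation}\label{pos}
\phi^p=\theta^p\cdot\bar\phi+(\lambda+\zeta^p)/\gamma^p ,
\end{equation}
where $\zeta^p$ is a hedging term. Let $\bar\zeta_p$ be the mean of $\zeta^p/\gamma^p$ conditional on the common information. Then the equilibrium conditions are
\begin{equation}\label{lin}
(I-\Theta)\bar\phi=\lambda\tau+\bar\zeta,\qquad w\cdot\bar\phi=L .
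\end{equation}

\begin{lemma}\label{lem-lin}
If $\chi\cdot\tau\neq0$, then \eqref{lin} has a unique solution $(\bar\phi,\lambda)$. It is linear in $(\bar\zeta,L)$, and
\begin{equation}\label{clear}
\lambda=\ell-\av{\zeta},\qquad\text{where}\quad \av{\zeta}:=\frac{\chi\cdot\bar\zeta}{\chi\cdot\tau}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\left(\begin{smallmatrix}I-\Theta&-\tau\\ w^\top&0\end{smallmatrix}\right)$ has determinant $\chi\cdot\tau$. This follows from the Schur complement formula when $I-\Theta$ is invertible, and by continuity otherwise. Now multiply the first equation by $\chi^\top$ and use $\chi^\top(I-\Theta)=\det(I-\Theta)w^\top$.
\end{proof}

For a family $f$, we accordingly write
\[
\av{f}_t(x,y):=\sum_{p=1}^m\frac{\chi_p}{\chi\cdot\tau}\,\E\Bigl[\frac{f^p(x,y,Z^p_t,\gamma^p)}{\gamma^p}\Bigr].
\]
This is an average against a signed measure of total mass $1$ and total variation $\nu$. We write $\av{f}^N_n$ when $Z^p$ is the random walk at step $n$, and reserve $\av{f}_t$ for Brownian $Z^p$.

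\begin{lemma}\label{lem-tree}
Under Assumption~\ref{A}, the unique MC-MFE on the tree is given by \eqref{pos}, \eqref{lin} and the following recursion. Start from $u_N^N=G$. With $\varepsilon$ uniform on $\{\pm1\}^{d-1}$, set
\begin{equation}\label{rec}
\begin{aligned}
A^\pm&=\log\E\exp u^N_{n+1}\bigl(x\pm\sqrt h,(y,z)+\sqrt h\varepsilon,\gamma\bigr),&
\zeta^N_n&=\frac{A^+-A^-}{2\sqrt h},\\
u^N_n&=\tfrac12(A^++A^-)-\log\cosh(\sqrt h\lambda_n^N),&
\lambda^N_n&=\ell(t_n,\cdot)-\av{\zeta_n^N}^N_n .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Existence and uniqueness are \cite[Theorems 3.2 and 3.3]{F}. We repeat the induction in our notation. Suppose that the value at $t_{n+1}$ is $-\exp(-\gamma(X-\theta\cdot\mu)+u^N_{n+1})$. With $\psi=\gamma(\phi-\theta\cdot\bar\phi)$, the agent minimizes
\[
\frac{e^{\sqrt h(\lambda-\psi)+A^+}+e^{-\sqrt h(\lambda-\psi)+A^-}}{2\cosh(\sqrt h\lambda)} .
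\]
By the inequality of arithmetic and geometric means, the unique minimizer is $\psi=\lambda+\zeta^N_n$, and the minimum is $e^{(A^++A^-)/2}/\cosh(\sqrt h\lambda)$. Lemma~\ref{lem-lin} then gives $\lambda=\lambda_n^N$.
\end{proof}

The recursion defines functions on all of $\R^d$. We denote by $\Lambda_N$ the maximum of $|\lambda_n^N|$ over $n<N$ and over the nodes that $(B_n,Y_n)$ can reach.

\section{The continuous-time limit}\label{sec-ct}
\subsection{Optimization problem}
Now let $W^p=(B,Y,Z^p)$ be a standard Brownian motion under $\QQ$, and let $dS=\sigma S\,dB$. The augmented filtration $(\cF^0_t)$ is generated by $(B,Y)$, and $(\cF_t^p)$ by $W^p$ and the agent's initial data. Unmarked expectations are under $\QQ$. A progressive process $H$ is in BMO if
\[
\bmo{H}^2:=\sup_t\Bigl\|\E_t\int_t^T|H_s|^2ds\Bigr\|_\infty<\infty .
\]
A Sharpe ratio is an $(\cF^0_t)$-progressive BMO process $\lambda$. It defines $d\PP/d\QQ=\mathcal E(\int\lambda\,dB)_T$. A strategy is an $(\cF^p_t)$-progressive BMO process $\phi^p$, with wealth $X^p=X_0^p+\int\phi^p dB$. Then $\bar\phi^p_t=\E[\phi_t^p|\cF^0_t]$ is in BMO and $\mu^p=\E[X^p_0]+\int\bar\phi^pdB$.

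\begin{definition}
A continuous-time MC-MFE consists of a Sharpe ratio and strategies $(\phi^p)_{p=1}^m$ such that each $\phi^p$ maximizes \eqref{obj} and $w\cdot\bar\phi_t=L(t,B_t,Y_t)$, $dt\otimes d\QQ$-a.e.
\end{definition}

As on the tree, the liabilities are written on the price, whose law is endogenous. In \cite{FS,KXZ} they are written on a physical Brownian motion, which leads to a different equation.

We use the following facts from Kazamaki~\cite[Chapters 2 and 3]{Ka}. Suppose that $\bmo{b}\le K$.
\begin{itemize}
\item[(B1)] $\E_t[(\int_t^T|b|^2ds)^j]\le j!K^{2j}$ for every $j\in\mathbb N$.
\item[(B2)] $\mathcal E(\int b\cdot dW)$ is the density process of an equivalent probability measure and satisfies a reverse H\"older inequality. The BMO norms under the two measures are equivalent. The exponent and all constants depend only on $K$.
\end{itemize}
They imply a linear estimate. Let $V$ be bounded, with $dV=\mathsf d\,dt+H\cdot dW$ on $[t,t']$ and $V_{t'}=0$. If $|\mathsf d|\le |b||H|+g$ with $g\ge0$, then on this interval
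\begin{equation}\label{linest}
\|V\|_\infty+\bmo{H}\le C_K\bmo{\sqrt g}^2 .
\end{equation}
To see this, write $\mathsf d=\tilde b\cdot H+\tilde g$ with $|\tilde b|\le|b|$ and $|\tilde g|\le g$. Remove $\tilde b$ by (B2), take conditional expectations, and apply It\^o's formula to $V^2$.

The next lemma is the martingale optimality principle of Hu et al.~\cite{HIM} for a BMO Sharpe ratio; see also \cite{FS}.

\begin{lemma}\label{lem-opt}
Let Assumption~\ref{A} hold and let $\lambda$ be a Sharpe ratio. The BSDE
\begin{equation}\label{bsde}
dU^p=\tfrac12(\lambda^2-|\eta^p|^2)dt+\zeta^pdB+\eta^p\cdot d(Y,Z^p),\qquad U^p_T=G^p(W^p_T,\gamma^p),
\end{equation}
has a unique solution with $U^p$ bounded and $(\zeta^p,\eta^p)$ in BMO. For given $\bar\phi$ in BMO, the unique optimal strategy is \eqref{pos}.
\end{lemma}
\begin{proof}
We drop the index $p$. For bounded $\lambda$, a bounded solution exists by Kobylanski~\cite{Ko}. The process $e^U$ has drift $\frac12e^U(\lambda^2+\zeta^2)$, and $U-\frac12\int\lambda^2dt$ has drift $-\frac12|\eta|^2$. Hence
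\begin{equation}\label{basic}
\begin{gathered}
-\|G\|-\tfrac12\bmo{\lambda}^2\le U\le\|G\|,\qquad
\bmo{(\lambda,\zeta)}^2\le2e^{\|G\|-\inf U},\\
\bmo{\eta}^2\le4\|U\|_\infty+\bmo{\lambda}^2 .
\end{gathered}
\end{equation}
For general $\lambda$, let $U^j$ correspond to $\lambda1_{\{|\lambda|\le j\}}$. The bounds \eqref{basic} are uniform in $j$. For $j<k$, the difference $U^j_t-U^k_t$ is the conditional expectation of $\frac12\int_t^T\lambda^21_{\{j<|\lambda|\le k\}}ds$ under the measure with Girsanov kernel $\frac12(\eta^j+\eta^k)$. By (B1), (B2) and Doob's inequality, $\sup_t|U^j_t-U^k_t|\to0$ in $L^4$ as $j\to\infty$. It\^o's formula for $(U^j-U^k)^2$ then shows that the integrands are Cauchy in $L^2$. The limit solves \eqref{bsde} and satisfies \eqref{basic}. Uniqueness follows from \eqref{linest} with $g=0$.

Put $\psi=\gamma(\phi-\theta\cdot\bar\phi)$. By \eqref{bsde}, the objective \eqref{obj} equals
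\[
-e^{-\gamma(X_0-\theta\cdot\mu_0)+U_0}\;\E_0^{\eta}\Bigl[\exp\int_0^T(\lambda+\zeta-\psi)\,dB\Bigr],
\]
where $\E^\eta$ refers to the density $\mathcal E(\int\eta\cdot d(Y,Z))_T$. Under this measure the stochastic integral is a square-integrable martingale, by (B2). Jensen's inequality shows that $\psi=\lambda+\zeta$ is the unique optimizer.
\end{proof}

By Lemmas~\ref{lem-lin} and \ref{lem-opt}, a Sharpe ratio belongs to an MC-MFE if and only if it satisfies \eqref{clear} with $\zeta$ from \eqref{bsde}. In that case it determines the strategies.

\subsection{The equilibrium equation}
Write $\cH=\partial_t+\frac12\Delta$, where $\Delta$ acts on all space variables of the function in question. The Markovian form of \eqref{bsde} and \eqref{clear} is
\begin{equation}\label{pde}
\cH u^p=\tfrac12\lambda^2-\tfrac12|\nabla_{y,z}u^p|^2,\qquad \lambda=\ell-\av{\partial_xu}_t,\qquad u^p(T,\cdot)=G^p .
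\end{equation}
A solution is \emph{regular} on $[t_1,T]$ if it is Borel, smooth in $(t,\bx)$, and bounded together with each derivative, uniformly in $(p,\gamma)$. It is regular on $(t_1,T]$ if it is regular on $[t,T]$ for every $t>t_1$.

The local theory is standard. The right-hand side of \eqref{pde} is a locally Lipschitz function of $\nabla u$ in the supremum norm, and the heat semigroup gains one derivative at the cost of a factor $Ct^{-1/2}$. So Duhamel's formula is a contraction in $C_b^1$ on a short interval, whose length depends only on $\nu$, $\|\ell\|$ and the gradient at its right endpoint. Higher space derivatives are bounded inductively by Gronwall's inequality, since $\av{\cdot}_t$ commutes with $\partial_x$ and $\nabla_y$. Time derivatives are obtained from the equation and from
\begin{equation}\label{dt}
\partial_t\av{f}_t=\av{\partial_tf+\tfrac12\Delta_zf}_t .
\end{equation}
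Thus there is a unique maximal regular solution. Either it lives on $[0,T]$, or it lives on some $(t_*,T]$ with $t_*\geq0$ and has unbounded gradient.

For a function $b$ on $(t_1,T]\times\R^n$ and an $n$-dimensional Brownian motion $W$, put
\[
\mo{b}_r^2:=\sup_{t>t_1,\ \bx}\ \E\int_t^{(t+r)\wedge T}|b(s,\bx+W_{s-t})|^2ds .
\]
The computation behind \eqref{basic} shows that a regular solution on $(t_1,T]$ satisfies
\begin{equation}\label{basic2}
-\|G\|-\tfrac12\mo{\lambda}_T^2\le u\le\|G\|,\qquad \mo{\lambda}_T^2\le2e^{\|G\|-\inf u},\qquad \mo{\nabla u}_T\le C(\|u\|),
\end{equation}
where $C(\cdot)$ does not depend on $T$. The term $\lambda^2$ in \eqref{pde} is the same for all agents. Therefore each difference
\[
\varphi(t,x,y,z,z'):=u^p(t,x,y,z,\gamma)-u^k(t,x,y,z',\gamma')
\]
satisfies
\begin{equation}\label{diff}
|\cH\varphi|\le(|\nabla u^p|+|\nabla u^k|)\,|\nabla\varphi|,\qquad\text{and hence}\qquad|\varphi|\le2\|G\|
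\end{equation}
by the maximum principle.

\begin{proposition}\label{prop-cont}
Let Assumption~\ref{A} hold. If the maximal regular solution is bounded, then it lives on $[0,T]$.
\end{proposition}
The proof uses a triangular structure, in the tradition of \cite{BF,XZ,Ja}. We work with one pair of agents at a time, so that the estimates are uniform over the continuum of types.
\begin{proof}
Let $u$ be regular and bounded on $(t_1,T]$. We must bound $\nabla u$.

{\bf(Step 1)}: By \eqref{basic2}, \eqref{diff} and Lemma~\ref{lem-osc}, all differences satisfy $\mo{\nabla\varphi}_r\le Cr^{\alpha}$ for $r\le1$, with common constants $C$ and $\alpha\in(0,\frac12]$. The function $e^p:=\partial_xu^p-\av{\partial_xu}_t$ is the signed average of $\partial_x\varphi$ over $(k,\gamma',z')$, with $z'$ distributed as $Z^k_t$. Jensen's inequality and the Markov property of $Z^k$ give $\mo{e^p}_r\le C\nu r^\alpha$. Since $\lambda=\ell-\partial_xu^p+e^p$, we have
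\[
|\cH u^p|\le\tfrac32|\nabla u^p|^2+\tfrac32\bigl(|e^p|^2+\ell^2\bigr).
\]
A second application of Lemma~\ref{lem-osc} yields $\mo{\nabla u}_r+\mo{\lambda}_r\le Cr^{\alpha'}$ for some $\alpha'>0$.

{\bf(Step 2)}: Let $v$ be any first space derivative of $u$. Then
\[
|\cH v|\le|\nabla u||\nabla v|+|\lambda|\bigl(|\nabla\ell|+|\av{\partial_xv}_t|\bigr).
\]
Take $t_1<t<t'\le T$ with $t'-t\le r$. Let $M$ and $M'$ be the suprema of $|v|$ on $[t,t']$ and at $t'$. Let $D$ be the norm $\mo{\nabla v}_r$ computed on $[t,t']$. All three include a supremum over $(p,\gamma)$, and all are finite. By Step 1 and the Cauchy--Schwarz inequality, we can fix $r$, independently of $t$ and $t'$, so that $\E\int_s^{t'}|\cH v|\le(1+D)/4$ along every Brownian motion started at a time $s\in[t,t']$. It\^o's formula for $v$ and $v^2$ gives
\[
M\le M'+\tfrac14(1+D),\qquad D^2\le M^2+\tfrac12M(1+D).
\]
The second inequality gives $1+D\le\frac43(1+M)$, and then the first gives $M\le2M'+1$. At most $T/r+1$ iterations bound $\nabla u$ on $(t_1,T]$.
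\end{proof}

\subsection{Convergence of the tree equilibria}
\begin{theorem}\label{th-limit}
Under Assumption~\ref{A}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] A continuous-time MC-MFE exists.
\item[\rm(b)] Equation \eqref{pde} has a regular solution on $[0,T]$.
\item[\rm(c)] $\liminf_{N\to\infty}\Lambda_N<\infty$.
\end{itemize}
If they hold, the MC-MFE is unique. Its Sharpe ratio is $\lambda(t,B_t,Y_t)$, and its positions are given by \eqref{pos} and \eqref{lin} with $\zeta=\partial_xu$. Uniformly over nodes and private data,
\begin{equation}\label{rate}
|\lambda^N_n-\lambda(t_n,\cdot)|+|\phi^{N,p}_n-\phi^p(t_n,\cdot)|\le C/N ,
\end{equation}
and the equilibrium laws of $(S,Y)$ converge weakly. If they fail, then $u$ and $\lambda$ are both unbounded on the maximal interval $(t_*,T]$.
\end{theorem}
\begin{proof}
In Steps 1 and 2, $u$ is a regular solution on some interval $[t_1,T]$.

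{\bf(Step 1)}: \emph{Every MC-MFE agrees with $u$ on $[t_1,T]$.}
By It\^o's formula, $U^p_t=u^p(t,W^p_t,\gamma^p)$ solves \eqref{bsde} and \eqref{clear} with bounded $\lambda,\zeta^p,\eta^p$. Let $\hat\lambda$ and $\hat U^p$ come from an MC-MFE. Put $V^p=\hat U^p-U^p$, with integrand $H^p=(\delta\zeta^p,\delta\eta^p)$. The drift of $V^p$ is
\begin{equation}\label{drift}
\tfrac12(\hat\lambda+\lambda)(\hat\lambda-\lambda)-\tfrac12|\delta\eta^p|^2-\eta^p\cdot\delta\eta^p .
\end{equation}
Suppose that all $V^p$ vanish at a time $t'$, as they do at $T$. We work on $[(t'-r)\vee t_1,t']$ and put $D=\max_p\bmo{H^p}$ there. The constants below do not depend on $r$ or $t'$.

Consider two agents, from populations $p$ and $k$, with independent private data. We allow $k=p$. The first term of \eqref{drift} cancels in $V^p-V^k$. If $H$ is the integrand of this difference, then its drift is at most $(|H^p|+|H^k|)(|H|+C)$ in absolute value. By \eqref{linest}, $\bmo{\delta\zeta^p-\delta\zeta^k}\le C\sqrt rD$. Averaging over the second agent shows that $e^p:=\delta\zeta^p-\av{\delta\zeta}$ satisfies $\bmo{e^p}\le C\sqrt rD$.

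By \eqref{clear}, $\hat\lambda-\lambda=e^p-\delta\zeta^p$. So \eqref{drift} is bounded by $b|H^p|+\frac12|\hat\lambda+\lambda||e^p|$ for a fixed BMO process $b$. Using \eqref{linest} again, we get $\|V^p\|_\infty+D\le C\sqrt rD$. For small $r$ this forces $D=0$ and $V^p=0$. Finitely many steps cover $[t_1,T]$.

{\bf(Step 2)}: \emph{The bound \eqref{rate} holds for $t_n\ge t_1$.}
For a bounded family $f$, let $Pf(\bx)=\E f(\bx+\sqrt h\varepsilon)$ with $\varepsilon$ uniform on $\{\pm1\}^d$, and let
\[
[f]:=h^{-1/2}\max_{\varepsilon,\varepsilon'}\|f(\cdot+\sqrt h\varepsilon)-f(\cdot+\sqrt h\varepsilon')\| .
\]
We have the smoothing estimate
\begin{equation}\label{smooth}
[P^jf]\le\frac{2d\,\|f\|}{\sqrt{(j+1)h}},\qquad j\ge0 .
\end{equation}
Indeed, consider one coordinate and independent signs $\varepsilon_0,\dots,\varepsilon_j$. Changing $\varepsilon_0$ from $-1$ to $1$ changes the conditional mean of a function $f$ of their sum by $2\E[f\varepsilon_0]=2\E[f\sum_i\varepsilon_i]/(j+1)$. This is at most $2\|f\|/\sqrt{j+1}$ in absolute value.

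Write $\mathcal S_nf$, $\zeta(f)$ and $\lambda_n(f)$ for the output of \eqref{rec} with $f$ in place of $u^N_{n+1}$. Both numbers $A^\pm(f)-A^\pm(\tilde f)$ lie between the minimum and the maximum of $f-\tilde f$ over the $2^d$ successors of $\bx$. Hence
\begin{equation}\label{lip}
\|\zeta(f)-\zeta(\tilde f)\|\le\tfrac12[f-\tilde f],\qquad\|\lambda_n(f)-\lambda_n(\tilde f)\|\le\tfrac\nu2[f-\tilde f].
\end{equation}
The derivative of $f\mapsto\log\E e^f-\E f$ in a direction $\psi$ is $\E[(e^f/\E e^f-1)\psi]$, which is bounded by $(e^{\osc f}-1)\osc\psi$. Also $|(\log\cosh)'(r)|\le|r|$. It follows that
\begin{equation}\label{stab}
\|\mathcal S_nf-\mathcal S_n\tilde f-P(f-\tilde f)\|\le C_Rh\,[f-\tilde f]\qquad\text{whenever }[f],[\tilde f]\le R .
\end{equation}

For $f=u(t_{n+1})$, Taylor's formula and the symmetry of the steps give
\[
A^\pm=\Bigl(u+\frac h2\bigl(\Delta_{y,z}u+|\nabla_{y,z}u|^2\bigr)\Bigr)(t_{n+1},x\pm\sqrt h,y,z)+O(h^2).
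\]
Replacing the binomial steps of $Z^p$ by Gaussian ones, one at a time, shows that $\av{\cdot}_n^N=\av{\cdot}_{t_n}+O(h)$ on bounded subsets of $C_b^4$. Therefore $\zeta(f)=\partial_xu(t_n)+O(h)$ and $\lambda_n(f)=\lambda(t_n)+O(h)$. By \eqref{pde}, $\mathcal S_nf=u(t_n)+O(h^2)$.

Let $E_n=u^N_n-u(t_n)$, so that $E_N=0$. If $[E_j]\le1$ for all $j>n$, then \eqref{stab} gives $\|E_{j-1}-PE_j\|\le Ch([E_j]+h)$ for these $j$. By \eqref{smooth},
\[
[E_n]\le C_1h+C_1h\sum_{j>n}\frac{[E_j]}{\sqrt{(j-n)h}} .
\]
Choose $K$ with $C_1\sqrt{\pi/K}\le\frac12$. For small $h$, backward induction gives $[E_n]\le2C_1he^{K(T-t_n)}\le1$. Now \eqref{lip} and Lemma~\ref{lem-lin} yield \eqref{rate}.

{\bf(Step 3)}: Suppose that (b) holds. Then (a) follows from It\^o's formula and Lemmas~\ref{lem-lin} and \ref{lem-opt}. Uniqueness follows from Step 1, and (c) and \eqref{rate} follow from Step 2. Under the equilibrium measure on the tree, $B$ has conditional mean increment $h(\lambda(t_n,B_n,Y_n)+O(h))$. Since $\lambda$ is bounded and Lipschitz, weak convergence follows from the diffusion approximation theorem \cite[Section 11.2]{SV}.

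Suppose that (b) fails. By Proposition~\ref{prop-cont}, $u$ is unbounded on $(t_*,T]$. By \eqref{basic2}, $\mo{\lambda}_T=\infty$, so $\lambda$ is unbounded too. Every point $(t,x,y)$ with $t>t_*$ is a limit of nodes, and hence Step 2 gives $\Lambda_N\to\infty$. Finally, suppose that an MC-MFE $\hat\lambda$ existed. By Step 1, $\hat\lambda_t=\lambda(t,B_t,Y_t)$ for $t>t_*$. As $(B_t,Y_t)$ has full support for $t>0$, this would give $\mo{\lambda}_T\le\bmo{\hat\lambda}<\infty$, a contradiction.
\end{proof}

\subsection{One-signed networks}
\begin{theorem}\label{th-global}
Let Assumption~\ref{A} hold and let the network be one-signed. Then {\rm(a)--(c)} of Theorem~\ref{th-limit} hold, and the equilibrium Sharpe ratio satisfies
\begin{equation}\label{unif}
\bmo{\lambda}^2\le2\exp\bigl(4\|G\|+\tfrac12T\|\ell\|^2\bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $u$ be the maximal regular solution and put $\bar u=\av{u}_t$. By \eqref{pde} and \eqref{dt},
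\begin{equation}\label{agg}
\cH\bar u=\tfrac12(\ell-\partial_x\bar u)^2-\tfrac12\av{|\nabla_{y,z}u|^2}_t .
\end{equation}
Since $\nu=1$, the average is taken against a probability measure. Thus $\cH\bar u+(\ell-\frac12\partial_x\bar u)\partial_x\bar u\le\frac12\ell^2$, and the maximum principle gives $\bar u\ge-\|G\|-\frac12T\|\ell\|^2$. By \eqref{diff}, $u^p\ge\bar u-2\|G\|$. So $u$ is bounded, and Proposition~\ref{prop-cont} gives (b). The bound \eqref{unif} follows from \eqref{basic2}.
\end{proof}

\begin{remark}[Economic interpretation]
The last term of \eqref{agg} aggregates the agents' costs of unhedgeable risk. If the data do not depend on $(y,z)$, it vanishes. We then have $u^p\ge\bar u-2\nu\|G\|$ with $\bar u$ bounded below, so the equilibrium exists for every network. An explosion therefore needs both unhedgeable risk and a population whose cost enters with a negative weight.
\end{remark}

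\section{Networks with centralities of both signs}\label{sec-mixed}
\subsection{Reduction to a curve in the plane}
Let $\nu>1$ and $L=0$. Give the sign $+$ to the populations with $a_p\ge0$ and the sign $-$ to the others. The total weights of the two groups are $(1\pm\nu)/2$. For $c>0$ and $v_0^\pm\in C_b^\infty(\R)$, consider the liabilities
\begin{equation}\label{liab}
F^p(\bx,\gamma)=\frac{1+c}{\gamma}\,v_0^\pm(\sqrt c\,x+y_1).
\end{equation}
Put $\xi=\sqrt c\,x+y_1$ and $s=(1+c)(T-t)/2$, and write a prime for $\partial_\xi$. Substituting $u^p=(1+c)v^\pm(s,\xi)$ in \eqref{pde} gives
\begin{equation}\label{wave}
v^\pm_s=(v^\pm)''+\bigl((v^\pm)'\bigr)^2-c\,(\bar v')^2,\qquad \bar v:=\tfrac{1+\nu}2v^++\tfrac{1-\nu}2v^- .
\end{equation}
The local theory of Section~\ref{sec-ct} applies to \eqref{wave} as well. By uniqueness, the regular solution of \eqref{pde} has this form on its whole interval of existence. The system \eqref{wave} is invariant under $(s,\xi)\mapsto(A^2s,A\xi)$ for $A>0$.

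Let $\alpha=(v^++v^-)/2$ and $\beta=(v^+-v^-)/2$, so that $\bar v=\alpha+\nu\beta$. Then
\begin{equation}\label{ab}
\begin{gathered}
\alpha_s=\alpha''+\alpha'^2+\beta'^2-c\,\bar v'^2,\qquad \beta_s=\beta''+2\alpha'\beta',\\
\bar v_s=\bar v''+(1-c)\bar v'^2-(\nu^2-1)\beta'^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem-curve}
Suppose that $c(\nu^2-1)>1$, and put $\omega=\sqrt{c(\nu^2-1)-1}$. For every regular solution of \eqref{wave}, the nowhere vanishing function $\Psi:=\exp(\alpha+c\bar v+i\omega\beta)$ satisfies
\begin{equation}\label{curve}
\Psi_s=\Psi''+b\Psi',\qquad b:=-2c\,\bar v' .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{ab}, both $\Phi=e^{\alpha+i\omega\beta}$ and $\Phi_0=e^{-c\bar v}$ solve the linear equation
\[
\Phi_s=\Phi''+c\bigl((\nu^2-1)\beta'^2-\bar v'^2\bigr)\Phi .
\]
Their quotient $\Psi=\Phi/\Phi_0$ therefore solves $\Psi_s=\Psi''+2(\Phi_0'/\Phi_0)\Psi'$.
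\end{proof}

This substitution is suggested by the fact that a torsion-free connection on the plane with constant Christoffel symbols is projectively flat~\cite{BGG}. It is inverted by
\begin{equation}\label{inv}
\beta=\frac{\arg\Psi}{\omega},\qquad \bar v=\frac{\log|\Psi|+\nu\beta}{1+c},\qquad\alpha=\bar v-\nu\beta .
\end{equation}

\subsection{Explosion in finite time}
\begin{theorem}\label{th-blowup}
Let Assumption~\ref{A} {\rm(i)} and {\rm(iii)} hold, and suppose that $\nu>\sqrt2$. Let $L=0$. For every $T>0$ there are liabilities of the form \eqref{liab}, with $v_0^\pm\in C_b^\infty(\R)$, for which the maximal interval of \eqref{pde} is $(t_*,T]$ with $0<t_*<T$. For these liabilities, $\lambda$ is unbounded on $(t_*,T]$, no continuous-time MC-MFE exists, and $\Lambda_N\to\infty$.
\end{theorem}
\begin{proof}
Since $\nu^2>2$, we can fix $c$ with $1/(\nu^2-1)<c<1$. We shall find data for which \eqref{wave} has no regular solution on $0\le s\le1$. The theorem then follows from Theorem~\ref{th-limit}, after replacing $v_0^\pm(\xi)$ by $v_0^\pm(A\xi)$ with $A^2(1+c)T/2>1$.

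{\bf(Step 1)}: \emph{The data.}
Let $\cO=\{f+ig: g<|f|\}$. This is the open sector on which $\arg\in(-5\pi/4,\pi/4)$. Define
\[
\rho(\Psi):=|\Psi|^{-\kappa}\exp\Bigl(-\frac{\kappa\nu}{\omega}\arg\Psi\Bigr)\quad\text{on }\cO,\qquad \kappa:=\frac{2c}{1+c}<1 .
\]
On $\cO\cap\{|\Psi|\le2\}$ we have $0<\rho_0\le\rho\le C|\Psi|^{-\kappa}$ and $|\nabla\rho|\le C|\Psi|^{-1-\kappa}$. Because $\kappa<1$, both $\rho^2$ and $|\nabla\rho|$ are integrable there. For $0<\epsilon\le1/8$, let
\[
\Sigma:=\{f+ig:\ |f|\le1,\ |f|-2\epsilon\le g<|f|\},\qquad \delta:=\iint_\Sigma\bigl(\rho^2+|\nabla\rho|\bigr)\,df\,dg .
\]
The set $\Sigma$ is a V-shaped strip of area $4\epsilon$, so $\delta\to0$ as $\epsilon\to0$.

The function $\Gamma_0(f)=\sqrt{f^2+\epsilon^2}-2\epsilon$ is convex, and $|f|-2\epsilon\le\Gamma_0(f)\le|f|-\epsilon$. Its graph over $[-1,1]$ is a compact subset of $\Sigma$. Put $I_\epsilon=\int_{-1}^1\rho(f+i\Gamma_0(f))df$. Then $2\rho_0\le I_\epsilon\le C$, uniformly in $\epsilon$. With $\mathcal N$ the standard normal distribution function, define $f_0:\R\to(-1,1)$ by
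\begin{equation}\label{param}
\int_{-1}^{f_0(\xi)}\rho\bigl(f+i\Gamma_0(f)\bigr)\,df=I_\epsilon\,\mathcal N(\xi).
\end{equation}
Let $\Psi_0=f_0+i\Gamma_0(f_0)$, and define $v_0^\pm\in C_b^\infty(\R)$ by \eqref{inv}. Suppose that a regular solution exists on $[0,1]$, and write $\Psi=f+ig$. We derive a contradiction for small $\epsilon$.

{\bf(Step 2)}: \emph{The curve stays convex and moves monotonically inside $\Sigma$.}
By the maximum principle for the second equation in \eqref{ab}, $\omega\beta$ stays in $(-5\pi/4,\pi/4)$. Thus $\Psi\in\cO$, and \eqref{inv} gives
\begin{equation}\label{rho}
\rho(\Psi)=e^{-2c\bar v},\qquad b=\bigl(\log\rho(\Psi)\bigr)' .
\end{equation}
The drift $b$ in \eqref{curve} is real and bounded, with bounded derivatives. So the maximum principle gives $|f|\le1$ and $g\pm f\ge-2\epsilon$, which means that $\Psi\in\Sigma$. The limits $f(s,\pm\infty)=\pm1$ also persist.

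Both $f'$ and $g'$ solve $\psi_s=\psi''+(b\psi)'$. Hence $f'>0$. In the manner of Karlin \& McGregor~\cite{KM}, consider
\[
K(s,\xi_1,\xi_2):=f'(s,\xi_1)g'(s,\xi_2)-f'(s,\xi_2)g'(s,\xi_1).
\]
This function is bounded, solves $K_s=\sum_{j=1}^2\bigl(\partial_j^2K+\partial_j(b(s,\xi_j)K)\bigr)$, and vanishes on the diagonal. At $s=0$ it is nonnegative on $\{\xi_1<\xi_2\}$, since $\Gamma_0$ is convex. By the maximum principle it stays nonnegative there. So the slope $q:=g'/f'$ is nondecreasing in $\xi$.

It follows that $g=\Gamma(s,f)$ for a smooth function $\Gamma$ on $[0,1]\times(-1,1)$ that is convex in $f$. By \eqref{curve},
\begin{equation}\label{jac}
\cD:=g_sf'-f_sg'=g''f'-f''g'=f'^2q'\ge0 .
\end{equation}
Also $\cD=\Gamma_sf'$, so $\Gamma$ is nondecreasing in $s$. For every Borel $\psi\ge0$, a change of variables gives
\begin{equation}\label{area}
\int_0^1\!\!\int_\R\psi(\Psi)\,\cD\,d\xi\,ds=\int_{-1}^1\int_{\Gamma(0,f)}^{\Gamma(1,f)}\psi(f+ig)\,dg\,df\le\iint_\Sigma\psi .
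\end{equation}

{\bf(Step 3)}: \emph{Two identities.}
Put $J:=\rho(\Psi)f'>0$. By \eqref{curve} and \eqref{rho}, $J'=\rho(\Psi)f_s$. Therefore
\[
J_s-J''=\bigl(\rho(\Psi)\bigr)_sf'-\bigl(\rho(\Psi)\bigr)'f_s=(\partial_g\rho)(\Psi)\,\cD .
\]
By \eqref{jac}, we also have $J^2q'=\rho(\Psi)^2\cD$. Applying \eqref{area} to these two identities, we obtain
\begin{equation}\label{two}
\int_0^1\!\!\int_\R|J_s-J''|\,d\xi\,ds\le\delta,\qquad \int_0^1\!\!\int_\R J^2q'\,d\xi\,ds\le\delta .
\end{equation}

{\bf(Step 4)}: \emph{The two bounds in \eqref{two} are incompatible.}
By \eqref{param}, $J(0,\cdot)=I_\epsilon\mathcal N'$. Write $J=J^0+E$, where $J^0(s,\cdot)$ is $I_\epsilon$ times the centered Gaussian density of variance $1+2s$. The heat kernel has mass one and is bounded by $(4\pi s)^{-1/2}$. So Duhamel's formula and the first bound in \eqref{two} give
\begin{equation}\label{err}
\sup_{s\le1}\|E(s)\|_{L^1}\le\delta,\qquad\int_0^1\|E(s)\|_{L^\infty}\,ds\le\delta .
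\end{equation}
Let $\mathcal I_s$ be the interval $\{\xi:|f(s,\xi)|\le\frac12\}$. Since $J\ge\rho_0f'$, the integral of $J$ over each side of a point $\xi\in\mathcal I_s$ is at least $\rho_0/2$. If $\delta\le\rho_0/4$, the corresponding integrals of $J^0$ are at least $\rho_0/4$. Hence $\mathcal I_s$ lies in a bounded interval that does not depend on $s$ or $\epsilon$. On that interval $J^0\ge2J_*$, with a constant $J_*>0$ independent of $\epsilon$. By \eqref{err},
\[
J\ge J_*\quad\text{on }\mathcal I_s
\]
for all $s\in[0,1]$ outside a set of measure at most $\delta/J_*$.

On the other hand, $\Gamma(s,0)<0$ and $\Gamma(s,\pm\frac12)\ge\frac12-2\epsilon$. By convexity, $\pm\Gamma_f(s,\pm\frac12)\ge1-4\epsilon\ge\frac12$. Thus $\int_{\mathcal I_s}q'\,d\xi\ge1$ for every $s$. The second bound in \eqref{two} now gives
\[
J_*^2\,(1-\delta/J_*)\le\delta ,
\]
which is false for small $\epsilon$.
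\end{proof}

\subsection{Classification of networks}
\begin{theorem}\label{th-class}
Let $(\Theta,w)$ be a network with $\chi\ne0$. Call any choice of the remaining data that satisfies Assumption~\ref{A} an economy on this network. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The network is one-signed.
\item[\rm(ii)] Every economy has a continuous-time MC-MFE.
\item[\rm(iii)] In every economy, $\sup_N\Lambda_N<\infty$.
\item[\rm(iv)] Every economy has a unique continuous-time MC-MFE, and the tree equilibria converge to it as in \eqref{rate}.
\end{itemize}
If {\rm(i)} fails, then for every horizon there is a counterexample to {\rm(ii)--(iv)} with $L=0$ and with identical agents within each population.
\end{theorem}
\begin{proof}
Theorems~\ref{th-limit} and \ref{th-global} show that (i) implies (iv), and (iv) implies (ii) and (iii). Suppose that $\chi$ has entries of both signs. Then $\chi\cdot\tau^0=0$ for some $\tau^0\in(0,\infty)^m$. As $\tau\to\tau^0$ with $\chi\cdot\tau\ne0$, we have $\nu=\sum_p|\chi_p|\tau_p/|\chi\cdot\tau|\to\infty$. Choose $\tau$ with $\nu>\sqrt2$, put $\gamma^p=1/\tau_p$ and $\theta^p_k=\Theta_{pk}$, and apply Theorem~\ref{th-blowup}.
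\end{proof}

For fixed risk aversions, Theorem~\ref{th-blowup} does not cover $1<\nu\le\sqrt2$. However, no bound like \eqref{unif} survives beyond $\nu=1$.

\begin{proposition}\label{prop-nobound}
Let Assumption~\ref{A} {\rm(i)} and {\rm(iii)} hold, with $\nu>1$. Fix $T>0$ and $L=0$. There is a uniformly bounded sequence of liabilities satisfying Assumption~\ref{A} {\rm(ii)} such that, for each $M$, only finitely many of them admit an MC-MFE with $\bmo{\lambda}\le M$.
\end{proposition}
\begin{proof}
Fix any $c>1/(\nu^2-1)$. Let $\Psi_0=e^{i\vartheta}$, where $\vartheta$ is smooth, equals $-\pi$ for $\xi\le-1$, and equals $0$ for $\xi\ge1$. Define $v_0^\pm$ by \eqref{inv}, and use $v_0^\pm(j\xi)$, $j\in\mathbb N$, in \eqref{liab}.

Suppose that infinitely many $j$ admit an MC-MFE with $\bmo{\lambda}\le M$. By Theorem~\ref{th-limit}, \eqref{basic2} and scaling, the solution of \eqref{wave} with data $v_0^\pm$ exists and is bounded for all $s\ge0$. For the same reasons,
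\[
\sup_{s,\xi}\ \E\int_0^sb^2(s-r,\xi+\sqrt2W_r)\,dr<\infty ,
\]
where $W$ is a scalar Brownian motion. Write $\Psi=f+ig$. The function $g(0,\cdot)$ is bounded and supported in $[-1,1]$. By \eqref{curve}, Girsanov's theorem and the reverse H\"older inequality in (B2), there are $C,\varkappa>0$ such that
\[
|g(s,\xi)|\le C\,\QQ\bigl(|\xi+\sqrt2W_s|\le1\bigr)^{\varkappa}\le Cs^{-\varkappa/2}.
\]
Since $f(s,\pm\infty)=\pm1$, the function $f(s,\cdot)$ has a zero. Hence $\inf_\xi|\Psi(s,\xi)|\to0$ as $s\to\infty$, which contradicts the boundedness of $v^\pm$.
\end{proof}

\section{Examples}\label{sec-ex}
\subsection{One-signed networks}
A single population is one-signed for every $\Theta\in\R$. If $\Theta$ has nonnegative entries and spectral radius less than one, then $\chi=\det(I-\Theta)\sum_{j\ge0}(\Theta^\top)^jw$ is one-signed. If $\Theta$ is nonnegative and irreducible with spectral radius one, then $\chi$ is a nonzero multiple of the left Perron vector. Theorem~\ref{th-global} applies in all these cases. In the last one $I-\Theta$ is singular, so the regularizing effect of market clearing found in \cite{F} persists in continuous time.

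\subsection{Two populations}
For $m=2$,
\[
\chi_1=w_1(1-\Theta_{22})+w_2\Theta_{21},\qquad\chi_2=w_2(1-\Theta_{11})+w_1\Theta_{12}.
\]
The second network in \cite[Section 4.2]{F} has $\Theta=\left(\begin{smallmatrix}\theta&0.1\\0&\theta\end{smallmatrix}\right)$, $w_1=w_2$ and $\tau_1=\tau_2$. Here $\chi$ is proportional to $(1-\theta,1.1-\theta)$. At the second-order pole $\theta=1$, the network is one-signed. For $1<\theta<1.1$ the signs differ, and $\nu=0.05/|\theta-1.05|$. Theorem~\ref{th-blowup} applies when $0<|\theta-1.05|<0.05/\sqrt2$. In this range $I-\Theta$ is invertible and every tree has a unique equilibrium.

Strong concerns are not necessary for an explosion. Take $\Theta=\left(\begin{smallmatrix}0&-\theta\\0&0\end{smallmatrix}\right)$ with $\theta>0$, so that the first population benefits from the wealth of the second. The spectral radius is zero. Yet $\chi=(w_1,w_2-\theta w_1)$ has both signs as soon as $\theta>w_2/w_1$, and this threshold is small when the second population is small.

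\section{Concluding remarks}\label{sec-end}
On a fixed tree, solvability requires only that $\chi\cdot\tau\ne0$. In continuous time, with smooth bounded Markovian data and within the BMO class, solvability for all risk aversions and liabilities holds exactly when $\chi$ is one-signed. We have not decided whether data in $C_b^\infty$ can explode when $1<\nu\le\sqrt2$, or whether a weaker notion of equilibrium continues past the explosion time. Liabilities that depend on the whole price path, which \cite{F} allows on trees, are also outside our results.

\appendix
\section{An oscillation lemma}\label{app}
The proof below combines Moser's logarithmic transformation with a BMO bound on the drift. Related estimates appear in \cite{XZ,Ja}.

\begin{lemma}\label{lem-osc}
Let $\varphi$ be smooth on $(t_1,T]\times\R^n$, with bounded derivatives on $[t,T]\times\R^n$ for each $t>t_1$. Suppose that $|\varphi|\le K$, $|\Delta\varphi(T,\cdot)|\le K$ and
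\[
|\cH\varphi|\le b|\nabla\varphi|+g^2,\qquad\mo{b}_T\le K,\qquad\mo{g}_r\le Kr^\alpha\quad(r\le1),
\]
where $0<\alpha\le\frac12$. Then $\mo{\nabla\varphi}_r\le Cr^{\alpha'}$ for $r\le1$, with $C,\alpha'>0$ depending only on $K$, $\alpha$ and $n$.
\end{lemma}
\begin{proof}
For $t>T$, put $\varphi(t,\cdot)=\varphi(T,\cdot)$, $b=0$ and $g^2=K$. After we enlarge $K$, the hypotheses hold without the truncation at $T$.

{\bf(Step 1)}: Fix $(t_0,\bx_0)$ with $t_0>t_1$, and let $Q_R=[t_0,t_0+R^2]\times\{|\bx-\bx_0|\le R\}$. Take $R\le\frac12$. Let $M$ and $\Omega$ be the maximum and the oscillation of $\varphi$ on $Q_{2R}$; we may assume $\Omega>0$. After changing the sign of $\varphi$ if necessary, we have $\varphi(t_0+4R^2,\cdot)\le M-\Omega/2$ on a set $A$ that fills at least half of the ball of radius $R$. A Brownian motion started in $Q_R$ stays in $Q_{2R}$ until time $t_0+4R^2$ and ends in $A$ with probability at least $p_0>0$. By scaling and the positivity of the Dirichlet heat kernel, $p_0$ depends only on $n$.

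For $0<\delta<\frac12$, put $\psi=-\log(\delta+(M-\varphi)/\Omega)$ on $Q_{2R}$. Then $\psi\le\log(1/\delta)$ everywhere, and $\psi\le\log2$ on $\{t_0+4R^2\}\times A$. Moreover,
\[
\cH\psi\ge\tfrac12|\nabla\psi|^2-b|\nabla\psi|-\frac{g^2}{\delta\Omega}\ge-\tfrac12b^2-\frac{g^2}{\delta\Omega}.
\]
Suppose that $\delta\Omega\ge\mo{g}^2_{4R^2}$. It\^o's formula up to the exit from $Q_{2R}$ gives
\[
\psi\le(1-p_0)\log(1/\delta)+\log2+\tfrac12K^2+1\qquad\text{on }Q_R .
\]
Fix $\delta=\delta(K,n)$ so small that the right-hand side is at most $\log(1/(2\delta))$. Then $\varphi\le M-\delta\Omega$ on $Q_R$. In the remaining case, $\Omega\le CR^{4\alpha}$. In both cases,
\[
\osc_{Q_R}\varphi\le(1-\delta)\osc_{Q_{2R}}\varphi+CR^{4\alpha}.
\]
By iteration and the bound $|\varphi|\le K$, there is $\alpha_1>0$ such that $\osc_{Q_R}\varphi\le CR^{\alpha_1}$ for all $R>0$.

{\bf(Step 2)}: Run a Brownian motion from $(t_0,\bx_0)$ for a time $r\le1$. Let $\varphi_*$ be the supremum of $|\varphi-\varphi(t_0,\bx_0)|$ along its path. By Step 1, $\E\varphi_*^4\le Cr^{2\alpha_1}$. It\^o's formula for $(\varphi-\varphi(t_0,\bx_0))^2$ and Young's inequality give
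\[
\E\int|\nabla\varphi|^2\le\E\varphi_*^2+\frac12\E\int|\nabla\varphi|^2+2\E\Bigl[\varphi_*^2\int b^2\Bigr]+4K\mo{g}_r^2 .
\]
By (B1) and the Cauchy--Schwarz inequality, $\E\int|\nabla\varphi|^2\le C(r^{\alpha_1}+r^{2\alpha})$.
\end{proof}

\end{document}
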